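# Independent Sets Determine the Bias and the Minimax Deviation of $\ell_{\infty,1}$ Proximal Learning Over Jointly Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal multitask diffusion LMS algorithm of Jin, Chen, Richard and Chen estimates $N$ vectors of length $L$ that share a support of size $s$. For a regularization strength $\lambda$, the known bound on its network bias is of order $\lambda\sqrt{NL}$, whatever the sparsity and the graph. We show that $NL$ can be replaced by $s\alpha$, where $\alpha$ is the independence number of the graph. This holds when the step-size and $\lambda$ are small and the nonzero entries exceed the threshold of the algorithm. Reweighting gains a further explicit factor, and the constant is exact for white regressors. We then determine the smallest worst-case mean-square deviation that node-by-node tuning can achieve, to first order in the step-size. The result is exact for white regressors, and otherwise holds up to factors that depend only on the eigenvalue spread. It expresses the benefit of cooperation through a concave maximization over the stable set polytope of the graph.

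**Index Terms**

Diffusion strategy, joint sparsity, proximal algorithm, bias, minimax mean-square deviation, independence number, stable set polytope.

## I. Introduction

Each node of a multitask network estimates its own parameter vector from streaming data. When the tasks are jointly sparse, only the positions of the zeros are common to all nodes. Cooperation then takes place through a regularizer rather than through averaging.

Subgradient algorithms for this problem were studied in [2], [3]. Jin, Chen, Richard and Chen [1] introduced a proximal algorithm based on the $\ell_{\infty,1}$-norm and its reweighted form. Their Theorem 1 establishes mean stability and bounds the bias of each node by a quantity of order $\lambda\sqrt L$. Their Theorem 2 establishes mean-square stability for sufficiently small step-sizes after some terms are neglected, and does not evaluate the mean-square deviation (MSD).

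Bias bounds of the same type were obtained earlier for sparse diffusion [4] and for $\ell_1$ co-regularization [5]. More recently, Zgheib *et al.* [6] treated general costs with pairwise non-smooth co-regularizers. They proved an $O(\mu)$ mean-square distance to the regularized solution when the regularization strength is $O(\sqrt\mu)$, where $\mu$ is the step-size. All these bounds control the regularizer by the largest possible size of its subgradient at each node, so they do not improve when edges are added. Optimal tuning has been studied for a single sparse filter under approximate models [7]. Sharp support recovery results are known for the centralized batch $\ell_{\infty,1}$ estimator [8], [9]. To our knowledge, no earlier result determines how the accuracy of the algorithm of [1] depends on the network.

Our starting point is that this algorithm shrinks a large entry only at a node where that entry is a strict local maximum in magnitude. Two such nodes cannot be adjacent. Zero entries are therefore regularized everywhere, while only an independent set pays for it in bias. We obtain the following results.

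- We bound the bias by a weighted independence number, and show that the bound is asymptotically attained on every graph for white regressors (Theorem 1).
- We locate the mean-square stability limit without approximation, and give a non-asymptotic MSD bound for arbitrary covariances (Theorem 2).
- We determine the minimax steady-state MSD and the regularization parameters that attain it (Theorem 3).

Several tools are borrowed. The independence of local maxima underlies the Caro–Wei bound [10] and scheduling by edge reversal [11]. The duality that we use for the stable set polytope is a square-root analogue of the one for Körner's graph entropy [12]. Monotone maps that commute with translations are known to be nonexpansive [13], and the representation of their noise derivatives by backward paths appears in [14]. Small-step diffusion approximations [15] and the stability analysis of plain LMS [16] are classical.

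**Notation.** The symbols $[u]_m$ and $[u]_{\mathcal S}$ denote an entry and a subvector of $u$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $t_+=\max\{t,0\}$. The indicator of an event is $\mathbf 1\{\cdot\}$. The neighborhood of node $k$ is $\mathcal N_k$ with $k$ included and $\mathcal N_k^-$ without it. Products, quotients and powers of vectors indexed by nodes are taken entrywise.

## II. Problem Formulation

The network is an undirected graph on $\mathcal V=\{1,\dots,N\}$, not necessarily connected. At time $n$, node $k$ observes a regressor $x_{k,n}\in\mathbb R^L$ and
$$d_{k,n}=x_{k,n}^\top w_k^\star+z_{k,n},\tag{1}$$
where the noise $z_{k,n}$ has variance $\sigma_k^2$. Fix $1\le s<L$ and $a>0$. Let $\mathcal W_a$ be the class of systems $w^\star=(w_k^\star)_k$ that have a common support $\mathcal S$ of size $s$ and whose nonzero entries have magnitude at least $a$.

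A set of nodes is *independent* if it contains no edge. For $\mathcal K\subseteq\mathcal V$ and weights $y_k\ge0$, put
$$\alpha_{\mathcal K}(y)\triangleq\max\Big\{\sum_{k\in\mathcal I}y_k:\ \mathcal I\subseteq\mathcal K\text{ independent}\Big\}.\tag{2}$$
We omit the subscript when $\mathcal K=\mathcal V$, and unit weights then give the independence number $\alpha$. The stable set polytope $\mathcal P$ is the convex hull of the indicator vectors of independent sets. We define
$$H\triangleq\max_{p\in\mathcal P}\sum_{k=1}^N\sigma_k^2\sqrt{p_k}.\tag{3}$$

Steady-state quantities are defined as long-run averages, which agree with ordinary limits whenever those exist. For a random sequence $f_n$, let
$$\mathbb A_T\{f\}=\frac1T\sum_{n=1}^T\mathbb E\{f_n\},\qquad\langle f\rangle=\limsup_{T\to\infty}\mathbb A_T\{f\},\qquad\|f\|_*=\langle\|f\|^2\rangle^{1/2}.$$
The last quantity is a seminorm. For estimates $w_{k,n}$ with errors $\tilde w_{k,n}=w_{k,n}-w_k^\star$, set
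$$\mathrm{Bias}_{\mathcal K}\triangleq\Big\langle\sum_{k\in\mathcal K}\|\mathbb E\{\tilde w_{k,n}\}\|^2\Big\rangle^{1/2},\qquad\mathrm{MSD}_{\mathcal K}\triangleq\Big\langle\sum_{k\in\mathcal K}\|\tilde w_{k,n}\|^2\Big\rangle.\tag{4}$$

## III. Proximal Multitask Diffusion LMS

From arbitrary deterministic initial vectors, the algorithm of [1] iterates
$$\psi_{k,n+1}=w_{k,n}+\mu_kx_{k,n}(d_{k,n}-x_{k,n}^\top w_{k,n}),\qquad w_{k,n+1}=\psi_{k,n+1}-\gamma_{k,n+1}.\tag{5}$$
Let $o=\max_{\ell\in\mathcal N_k^-}|[\psi_{\ell,n+1}]_m|$, with $o=0$ at an isolated node, and let $\tau>0$ be a threshold. Equations (55)–(58) of [1] can be merged into
$$[\gamma_{k,n+1}]_m=\operatorname{sgn}([\psi_{k,n+1}]_m)\min\Big\{\mu_k\lambda_k\,\omega(|[w_{k,n}]_m|),\ \big(|[\psi_{k,n+1}]_m|-o\,\mathbf 1\{o>\tau\}\big)_+\Big\},\tag{6}$$
where $\omega(t)=\varepsilon/(\varepsilon+t)$. The choice $\varepsilon=\infty$, that is $\omega\equiv1$, is the $\ell_{\infty,1}$ algorithm. A finite $\varepsilon$ gives the reweighted algorithm, whose regularization parameter in [1] is our $\varepsilon\lambda_k$. We write $\omega_a=\omega(a)$ and $\tilde\psi_{k,n}=\psi_{k,n}-w_k^\star$.

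In this normalization, with $R_k$ the covariance of $x_{k,n}$, both bounds of [1, Theorem 1] read
$$\limsup_{n\to\infty}\max_k\|\mathbb E\{\tilde w_{k,n}\}\|\le\frac{\sqrt L\,\max_k\mu_k\lambda_k}{1-\max_k\|I-\mu_kR_k\|}.\tag{7}$$
They rest on $|[\gamma_{k,n}]_m|\le\mu_k\lambda_k$. The next lemma, which holds for every realization of the data, replaces that estimate.

**Lemma 1.** *(Independent shrinkage)* The set $\mathcal I_{m,n}=\{k:[\gamma_{k,n}]_m\neq0,\ |[\psi_{k,n}]_m|>\tau\}$ is independent. Hence the counts $s_{k,n}=|\{m\in\mathcal S:k\in\mathcal I_{m,n}\}|$ satisfy, for all $y\ge0$,
$$\sum_{k\in\mathcal K}y_ks_{k,n}\le s\,\alpha_{\mathcal K}(y).\tag{8}$$
If $w^\star\in\mathcal W_a$ with $a>\tau$, then
$$\|[\gamma_{k,n+1}]_{\mathcal S}\|\le\mu_k\lambda_k\Big(\omega_a\sqrt{s_{k,n+1}}+\frac{\|\tilde w_{k,n}\|}{a+\varepsilon}+\frac{\|\tilde w_{k,n+1}\|}{a-\tau}\Big).\tag{9}$$

*Proof:* If $k\in\mathcal I_{m,n+1}$, then $|[\psi_{k,n+1}]_m|>o$. This follows from (6) when $o>\tau$, and from the definition of the set when $o\le\tau$. Two adjacent nodes cannot both have this property, which proves independence and (8).

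Now let $m\in\mathcal S$. We have $\omega(t)\le\omega_a+(a-t)_+/(a+\varepsilon)$. So for $k\in\mathcal I_{m,n+1}$,
$$|[\gamma_{k,n+1}]_m|\le\mu_k\lambda_k\big(\omega_a+|[\tilde w_{k,n}]_m|/(a+\varepsilon)\big).$$
At any other node, either $[\gamma_{k,n+1}]_m=0$ or $|[w_{k,n+1}]_m|\le\tau$. In the latter case $|[\tilde w_{k,n+1}]_m|/(a-\tau)\ge1$. The triangle inequality gives (9). ■

## IV. Performance and Convergence Analyses

We use two assumptions.

**A1** (*Independent data*): The pairs $(x_{k,n},z_{k,n})$ are independent over $k$ and $n$, and identically distributed over $n$. Regressor and noise are independent, with zero means and finite fourth moments. Moreover, $R_k>0$ and $\sigma_k^2>0$.

**A2** (*Entries above the threshold*): $w^\star\in\mathcal W_a$ with $a>\tau$.

Let $r_k$ and $r_k^+$ be the smallest and largest eigenvalues of $R_k$. The regressors are called *white* if $R_k=r_kI$ for all $k$. Let $\kappa_k$ be the smallest number such that
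$$\mathbb E\{\|x_{k,n}\|^2(x_{k,n}^\top u)^2\}\le\kappa_k\,u^\top R_ku\quad\text{for all }u.$$
For Gaussian regressors, $\kappa_k=\operatorname{tr}R_k+2r_k^+$. In limits over $\mu_k$ and $\lambda_k$, all other parameters are fixed.

### A. Mean behavior analysis

Define
$$c_k\triangleq r_k\Big(1-\frac{\mu_k\kappa_k}2\Big)-\frac{\lambda_k}{a-\tau}-\frac{\lambda_k}{a+\varepsilon},\qquad y_k\triangleq\frac{\lambda_k^2}{c_k^2},\qquad\zeta_k\triangleq\frac{\mu_k\sigma_k^2\operatorname{tr}R_k}{2c_k}.\tag{10}$$
With $\delta=\min\{\tau,a-\tau,\varepsilon\}$, define also
$$e_k\triangleq\omega_a\sqrt{sy_k}+\sqrt{\zeta_k},\qquad\eta_k\triangleq\frac{16}{\delta^2}\sum_{\ell\in\mathcal N_k}e_\ell^2 .$$

**Theorem 1.** *(Sharp bias bound)* Let **A1** and **A2** hold, let $c_k>0$ for all $k$, and let $\mathcal K\subseteq\mathcal V$.

(a) For any initial conditions,
$$\mathrm{Bias}_{\mathcal K}\le\sqrt{\mathrm{MSD}_{\mathcal K}}\le\omega_a\sqrt{s\,\alpha_{\mathcal K}(y)}+\Big(\sum_{k\in\mathcal K}\zeta_k\Big)^{1/2}.\tag{11}$$

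(b) If at each node the regressor or the noise has a symmetric distribution, then
$$\mathrm{Bias}_{\mathcal K}\le\Delta_{\mathcal K}\triangleq\omega_a\sqrt{s\,\alpha_{\mathcal K}(y)}+\Big(\sum_{k\in\mathcal K}y_k\eta_k\Big)^{1/2}.\tag{12}$$

(c) As all $\mu_k$ and $\lambda_k$ tend to zero, at arbitrary relative rates,
$$\sup_{w^\star\in\mathcal W_a}\mathrm{Bias}_{\mathcal K}\ge(1-o(1))\,\omega_a\sqrt{s\,\alpha_{\mathcal K}\big((\lambda/r^+)^2\big)}.\tag{13}$$

*Proof:* Part (a) combines Lemma 1 with an energy inequality. Part (b) couples each node with an unbiased non-cooperative filter. Part (c) places the largest entries on an independent set. The arguments are in Appendix A. ■

*Remark 1:* In the limit of part (c), $\eta_k\to0$, while $\sum_{k\in\mathcal K}y_k\le N\alpha_{\mathcal K}(y)$. For white regressors and symmetric data, parts (b) and (c) therefore give
$$\sup_{w^\star\in\mathcal W_a}\mathrm{Bias}_{\mathcal K}=(1+o(1))\,\omega_a\sqrt{s\,\alpha_{\mathcal K}(\lambda^2/r^2)}.\tag{14}$$
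For identical nodes, (7) gives $\sqrt L\,\lambda/r$ per node and $\sqrt{NL}\,\lambda/r$ for the network. The exact worst-case values are $\omega_a\sqrt s\,\lambda/r$ and $\omega_a\sqrt{s\alpha}\,\lambda/r$. In the parametrization of [1], the factor $1/\varepsilon$ of the reweighted bound becomes $1/(\varepsilon+a)$.

*Remark 2:* Theorem 1 assumes more than (7) does, but **A2** can be relaxed. If node $k$ has $n_k$ nonzero entries of magnitude below $a$, we may bound their shrinkage by $\mu_k\lambda_k$ in (9). The proofs of (a) and (b) then apply with $\omega_a^2s\,\alpha_{\mathcal K}(y)+\sum_{k\in\mathcal K}n_ky_k$ in place of $\omega_a^2s\,\alpha_{\mathcal K}(y)$, and with the corresponding change in $e_k$. Some restriction on $\lambda_k$ is unavoidable. Indeed, if $\|x_{k,n}d_{k,n}\|_\infty\le\lambda_k\le\tau/\mu_k$ always holds, the zero state is absorbing, and the bias from that state is $\|w^\star\|$ on every graph.

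### B. Mean-square behavior analysis

Let $B_{k,n}=I-\mu_kx_{k,n}x_{k,n}^\top$, and let $\rho_k$ be the spectral radius of $\mathbb E\{B_{k,n}\otimes B_{k,n}\}$. Put $\varsigma_k=\max_m\mathbb E\{|[x_{k,n}]_mz_{k,n}|^3\}$.

**Theorem 2.** *(Mean-square stability and deviation)* Let **A1** hold.

(a) If $\rho_k<1$ for all $k$, the mean-square errors are bounded in time for all initial conditions. If $\rho_k>1$ for some $k$, they are unbounded for some initial conditions. Both statements hold for all $w^\star$, $\lambda_k$, $\tau$ and $\varepsilon$.

(b) Suppose that **A2** holds and that $c_k>0$, $\lambda_k>0$ and $\mu_k\kappa_k\le1/4$ for all $k$. Then $\sqrt{\mathrm{MSD}}\le\Delta_{\mathcal V}+(\sum_kM_k)^{1/2}$, where
$$M_k\triangleq\frac{r_k^+}{r_k}\Big[2s\mu_k\sigma_k^2+8L\Big(\frac{\mu_k\sigma_k^2r_k^+}{\lambda_k}\Big)^2+6L\frac{\mu_k^2\varsigma_k}{\lambda_k}\Big].\tag{15}$$

*Proof:* Part (a) treats $\gamma_{k,n}$ as a bounded input to the LMS recursion. Part (b) applies a piecewise cubic Lyapunov function to the non-cooperative filter used for Theorem 1. The arguments are in Appendix B. ■

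*Remark 3:* Part (a) says that the stability limit is that of plain LMS. For white Gaussian regressors it equals $2/((L+2)r_k)=2/\kappa_k$, so the range $c_k>0$ of Theorem 1 extends to this limit as $\lambda_k\to0$. Part (b) needs no symmetry. It shows that the zero entries benefit from $\lambda_k$ at every node, whereas the leading cost of $\lambda_k$ is summed over an independent set only.

### C. Optimal regularization

Let all nodes use the same step-size $\mu$. The best guarantee that tuning can provide is
$$\mathcal R(\mu)\triangleq\inf_{\lambda_1,\dots,\lambda_N\ge0}\ \sup_{w^\star\in\mathcal W_a}\mathrm{MSD}.$$
Put $\nu_k=\sigma_k^2/2$. For a scalar $t\ge0$, let $\Phi(t)$ be the second moment of the probability density proportional to $e^{-u^2/2-t|u|}$. For a vector $t\in[0,\infty)^N$, let
$$\mathcal J(t)\triangleq\sum_{k=1}^N\nu_k\big[s+(L-s)\Phi(t_k)\big]+s\,\omega_a^2\,\alpha(\nu t^2).\tag{16}$$

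**Theorem 3.** *(Minimax deviation)* Let **A1** hold and let $a>\tau$.

(a) With $\chi=\max_kr_k^+/r_k$ and $\Theta=s\sum_k\sigma_k^2+\omega_a\sqrt{sL}\,H$,
$$\frac{\Theta}{8\chi}\le\liminf_{\mu\to0}\frac{\mathcal R(\mu)}\mu\le\limsup_{\mu\to0}\frac{\mathcal R(\mu)}\mu\le12\chi^{3/2}\,\Theta.\tag{17}$$

(b) For white regressors, the choice $\lambda_k=r_kt_k\sqrt{\mu\nu_k}$ gives $\sup_{\mathcal W_a}\mathrm{MSD}=\mu\mathcal J(t)+o(\mu)$, and
$$\lim_{\mu\to0}\frac{\mathcal R(\mu)}\mu=\min_{t}\mathcal J(t).\tag{18}$$

(c) We have
$$\min_t\mathcal J(t)\le\frac s2\sum_k\sigma_k^2+\omega_a\sqrt{2s(L-s)}\,H.\tag{19}$$
The ratio of the two sides tends to one as $L\to\infty$ with the other parameters fixed.

*Proof:* Parts (a) and (c) are proved in Appendix C, and part (b) in Appendix D. The main difficulty in (b) comes from neighbors with equal or nearly equal magnitudes, because the noise then decides which of them is shrunk. We show that this dependence cannot increase the worst-case error. ■

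*Remark 4:* To first order, plain LMS has MSD $\frac12\mu L\sum_k\sigma_k^2$. An oracle LMS that knows $\mathcal S$ has MSD $\frac12\mu s\sum_k\sigma_k^2$. The last term of (19) is thus the price of not knowing the support. If $p^\circ$ is the maximizer in (3), the proof shows that the guarantee (19) is achieved by
$$\lambda_k^2=\frac{\mu\,r_k^2\sigma_k^2}{\omega_a}\sqrt{\frac{L-s}{2s\,p_k^\circ}}.\tag{20}$$

## V. Examples

Take white regressors with $r_k=r$ and $\sigma_k=\sigma$. The Cauchy–Schwarz inequality gives $H\le\sigma^2\sqrt{N\alpha}$. Equality holds if the nodes can be partitioned into maximum independent sets, since the constant vector $\alpha/N$ then lies in $\mathcal P$. This yields Table I.

**Table I.** Values of $H$ for some networks.

| Network | $H/\sigma^2$ |
|---|---|
| No edges | $N$ |
| Bipartite with a perfect matching | $N/\sqrt2$ |
| Ring with links up to distance $D-1$, where $D$ divides $N$ | $N/\sqrt D$ |
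| Complete | $\sqrt N$ |

*1) Approaching the oracle:* By (19), the minimax MSD exceeds that of the oracle by a factor of at most $1+\omega_a\sqrt{8L\alpha/(sN)}$. Even without reweighting, the algorithm matches the oracle when $\alpha/N\ll s/L$.

*2) Bipartite networks:* The two linked arrays of the underwater experiment in [1] form a bipartite graph with a perfect matching. For large $L$, cooperation on this graph lowers the minimax MSD by a factor of only $\sqrt2$. The balanced complete bipartite graph does no better, although each node has $N/2$ neighbors.

*3) Node-dependent tuning:* Join an independent set of $j$ nodes completely to a clique of $N-j$ nodes. Then
$$H=\sigma^2\max_{0\le u\le1}\Big\{j\sqrt u+\sqrt{(N-j)(1-u)}\Big\}=\sigma^2\sqrt{j^2+N-j}.$$
For large $L$, minimizing (16) over a common $t$ gives $\sigma^2\sqrt{Nj}$ in place of $H$. When $j\approx\sqrt N$, a common regularization parameter thus loses a factor of order $N^{1/4}$.

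## VI. Conclusion

The worst-case bias and the minimax MSD of the (reweighted) $\ell_{\infty,1}$ proximal diffusion LMS are governed by the independent sets of the network. The constants are exact for white regressors. For colored regressors they are determined up to factors that depend on the eigenvalue spread. Exact constants in that case, and temporally dependent data, remain open.

## Appendix A: Proof of Theorem 1

We drop the node index when a single node is concerned. Put $c^0=r(1-\mu\kappa/2)\ge c$. By **A1**, if $\mu\kappa<2$ and $u$ is independent of the data at time $n$, then
$$\mathbb E\{\|B_nu\|^2\}\le(1-2\mu c^0)\,\mathbb E\{\|u\|^2\}.\tag{21}$$
Since $\tilde\psi_{n+1}=B_n\tilde w_n+\mu x_nz_n$,
$$\mathbb E\{\|\tilde\psi_{n+1}\|^2\}\le(1-2\mu c^0)\,\mathbb E\{\|\tilde w_n\|^2\}+\mu^2\sigma^2\operatorname{tr}R.\tag{22}$$
As $\gamma_n$ is bounded, all second moments are bounded in time whenever $\mu\kappa<2$, for any $\lambda$.

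*Part (a).* Outside $\mathcal S$, the entries of $\gamma_{n+1}$ and $\tilde w_{n+1}$ have nonnegative products. Expanding $\|\tilde\psi_{n+1}\|^2=\|\tilde w_{n+1}+\gamma_{n+1}\|^2$ therefore gives
$$\|\tilde w_{n+1}\|^2\le\|\tilde\psi_{n+1}\|^2+2\|[\gamma_{n+1}]_{\mathcal S}\|\,\|\tilde w_{n+1}\|.$$
Insert (9) and (22), average over time, and apply the Cauchy–Schwarz inequality. With $E_{k,T}=\mathbb A_T\{\|\tilde w_k\|^2\}$, we obtain
$$c_kE_{k,T}\le\lambda_k\omega_a\sqrt{\mathbb A_T\{s_k\}E_{k,T}}+c_k\zeta_k+O(1/T).$$
Hence
$$\sqrt{E_{k,T}}\le\omega_a\sqrt{y_k\mathbb A_T\{s_k\}}+\sqrt{\zeta_k}+O(T^{-1/2}).$$
Taking the Euclidean norm over $k\in\mathcal K$ and using (8) proves the second inequality of (11). The first is Jensen's inequality.

The case $\mathcal K=\{k\}$ gives $\|\tilde w_k\|_*\le e_k$. By (22) we also have $\|\tilde\psi_k\|_*\le e_k$, because $c_k\zeta_k\le c_k^0e_k^2$.

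*Part (b).* Let $P$ leave the entries in $\mathcal S$ unchanged and soft-threshold the others at level $\mu\lambda$. This map is odd and nonexpansive. Define the non-cooperative filter
$$v_{n+1}=P(B_nv_n+\mu x_nz_n),\qquad v_0=0,\tag{23}$$
and write $\tilde w_{n+1}=P(\tilde\psi_{n+1})-\mu\lambda g_{n+1}$, with $g=0$ if $\lambda=0$.

On $\mathcal S$ we have $\mu\lambda g_{n+1}=\gamma_{n+1}$. For $m\notin\mathcal S$, the shrinkages applied by (6) and by $P$ have the same sign and are at most $\mu\lambda$ in magnitude. If $o\le\tau$, they differ by at most $\mu\lambda(1-\omega(|[w_n]_m|))$. Thus
$$|[g_{n+1}]_m|\le\mathbf 1\{o>\tau\}+|[\tilde w_n]_m|/\varepsilon .$$
Using $\mathbf 1\{o>\tau\}\le o/\tau$ and (9), we get
$$\|g_{k,n+1}\|\le\omega_a\sqrt{s_{k,n+1}}+\frac1\delta\Big[2\|\tilde w_{k,n}\|+\|\tilde w_{k,n+1}\|+\Big(\sum_{\ell\in\mathcal N_k^-}\|\tilde\psi_{\ell,n+1}\|^2\Big)^{1/2}\Big].\tag{24}$$
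By part (a), the second term has seminorm at most $\sqrt{\eta_k}$.

Let $D_n^2=\mathbb E\{\|\tilde w_n-v_n\|^2\}$. Nonexpansiveness and (21) give
$$D_{n+1}\le(1-\mu c)D_n+\mu c\sqrt{y\,\mathbb E\{\|g_{n+1}\|^2\}}.$$
By convexity, $D_{n+1}^2\le(1-\mu c)D_n^2+\mu c\,y\,\mathbb E\{\|g_{n+1}\|^2\}$. Average over time, divide by $\mu_kc_k$, and sum over $k\in\mathcal K$. With (8) and (24), this yields
$$\Big\langle\sum_{k\in\mathcal K}\|\tilde w_k-v_k\|^2\Big\rangle\le\Big\langle\sum_{k\in\mathcal K}y_k\|g_k\|^2\Big\rangle\le\Delta_{\mathcal K}^2.\tag{25}$$

Symmetry has not been used so far. Under symmetry, $(B_n,x_nz_n)$ and $(B_n,-x_nz_n)$ have the same law. Since $P$ is odd, $v_n$ and $-v_n$ then have the same law. So $\mathbb E\{v_n\}=0$, and (25) implies (12).

*Part (c).* Fix $a'>a$ and a maximal independent set $\mathcal I$. Let $w^{\mathcal I}\in\mathcal W_a$ have all its nonzero entries equal to $a'$ at the nodes of $\mathcal I$, and equal to $a$ elsewhere. Put $\delta'=\min\{\delta,(a'-a)/3\}$. Let $\mathcal E_n$ be the event that $\|\tilde w_{\ell,n}\|<\delta'$ and $\|\tilde\psi_{\ell,n+1}\|<\delta'$ for all $\ell$.

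On $\mathcal E_n$, all entries $[\psi_{\ell,n+1}]_m$ with $m\in\mathcal S$ exceed $\tau$. Those at nodes of $\mathcal I$ exceed those at other nodes by at least $\delta'$. Every node outside $\mathcal I$ has a neighbor in $\mathcal I$, so on $\mathcal E_n$, for $m\in\mathcal S$,
$$[\gamma_{k,n+1}]_m=0\ \ (k\notin\mathcal I),\qquad[\gamma_{k,n+1}]_m\ge\min\{\mu_k\lambda_k\omega(|[w_{k,n}]_m|),\delta'\}\ \ (k\in\mathcal I).\tag{26}$$

In our limit $e_k\to0$, so the long-run frequency of $\mathcal E_n$ tends to one by Markov's inequality. Also, $\mu_k\lambda_k\le\delta'$ eventually, and $\omega$ is Lipschitz. Combining (26) with the upper bound in (6), we obtain
$$\big\|[\gamma_k]_m-\mu_k\lambda_k\omega(a')\mathbf 1\{k\in\mathcal I\}\big\|_*=o(\mu_k\lambda_k),\qquad m\in\mathcal S.\tag{27}$$

Averaging the mean recursion $\mathbb E\{\tilde w_{n+1}\}=(I-\mu R)\mathbb E\{\tilde w_n\}-\mathbb E\{\gamma_{n+1}\}$ gives
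$$\mathbb A_T\{\gamma_k\}=-\mu_kR_k\,\mathbb A_T\{\tilde w_k\}+O(1/T).\tag{28}$$
From (27), (28) and Jensen's inequality, for $k\in\mathcal I$,
$$\liminf_{T\to\infty}\mathbb A_T\big\{\|\mathbb E\{\tilde w_{k,n}\}\|^2\big\}\ge(1-o(1))\,s\,\omega(a')^2(\lambda_k/r_k^+)^2.\tag{29}$$
There are finitely many sets $\mathcal I$, and every independent subset of $\mathcal K$ lies in one of them. Summing (29) and then letting $a'\downarrow a$ proves (13).

## Appendix B: Proof of Theorem 2

*Part (a).* Let $\Pi_{n,j}=B_{n-1}\cdots B_j$, with $\Pi_{n,n}=I$. Then
$$\tilde w_n=\Pi_{n,0}\tilde w_0+\sum_{j=1}^n\Pi_{n,j}(\mu x_{j-1}z_{j-1}-\gamma_j).$$
The matrix $F=\mathbb E\{B_n\otimes B_n\}$ is symmetric, and $F^n=\mathbb E\{\Pi_{n,0}\otimes\Pi_{n,0}\}$. With the Frobenius norm $\|\cdot\|_{\rm F}$, it follows that
$$\rho^n\le\mathbb E\{\|\Pi_{n,0}\|_{\rm F}^2\}=\operatorname{vec}(I)^\top F^n\operatorname{vec}(I)\le L\rho^n.$$
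Each $\Pi_{n,j}$ is independent of the vector it multiplies. The sum over $j$ therefore has root-mean-square norm at most $C\sum_{i<n}\rho^{i/2}$, with $C$ independent of the initial conditions. This proves boundedness when $\rho<1$.

When $\rho>1$, that norm is at most $C'\rho^{n/2}$. Some coordinate vector $u$ satisfies $\mathbb E\{\|\Pi_{n,0}u\|^2\}\ge\rho^n/L$ for infinitely many $n$. Taking $\tilde w_0$ to be a large multiple of $u$ makes the error unbounded.

*Part (b).* By (25), it suffices to prove $\|v\|_*^2\le M$ for the filter (23). Let $b=\lambda/(4r^+)$. Let $f$ be the even function with $f(0)=0$ and $f''(t)=\min\{1,|t|/b\}$. Thus $f'(t)=t^2/(2b)$ on $[0,b]$ and $f'(t)=t-b/2$ for $t\ge b$. In both ranges,
$$(t-f'(t))^2\le2b|f'(t)|,\qquad f''(t)^2\le2|f'(t)|/b.\tag{30}$$
Define
$$V(v)=\tfrac12\|[v]_{\mathcal S}\|^2+\sum_{m\notin\mathcal S}f([v]_m),\qquad K(v)=\sum_{m\notin\mathcal S}|f'([v]_m)|.$$
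Convexity of $f$ gives, for every vector $\phi$,
$$V(P\phi)+\mu\lambda K(P\phi)\le V(\phi).\tag{31}$$

Fix $v$ and let $\phi=v+h_1+h_2$, where $h_1=\mu x_nz_n$ and $h_2=-\mu x_nx_n^\top v$. By convexity, $V(\phi)\le\frac12V(v+2h_1)+\frac12V(v+2h_2)$. Expand the first term using that $f''$ is $(1/b)$-Lipschitz, and the second using $f''\le1$. This gives
$$\mathbb E\{V(\phi)\}\le V(v)-\mu\nabla V(v)^\top Rv+\mu^2\kappa\,v^\top Rv+\mu^2\sigma^2r^+\Big(s+\sum_{m\notin\mathcal S}f''([v]_m)\Big)+\frac{2L\mu^3\varsigma}{3b}.$$
By (30) and Young's inequality,
$$\nabla V(v)^\top Rv\ge\tfrac34v^\top Rv-r^+\|v-\nabla V(v)\|^2\ge\tfrac34v^\top Rv-\tfrac\lambda2K(v),$$
$$\mu^2\sigma^2r^+f''(t)\le\tfrac{\mu\lambda}2|f'(t)|+\mu^3\sigma^4(r^+)^2/(\lambda b).$$
Since $\mu\kappa\le1/4$, these estimates and (31) imply
$$\mathbb E\{(V+\mu\lambda K)(v_{n+1})\}\le\mathbb E\{(V+\mu\lambda K)(v_n)\}-\tfrac{\mu r}2\,\mathbb E\{\|v_n\|^2\}+\tfrac{\mu r}2M.$$
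Summing over $n$ completes the proof.

## Appendix C: Proof of Theorem 3, Parts (a) and (c)

*A duality identity.* For $A_1,A_2>0$,
$$\min_{u\in(0,\infty)^N}\Big\{A_1\,\alpha(u)+A_2\sum_k\frac{\sigma_k^4}{u_k}\Big\}=2\sqrt{A_1A_2}\,H.\tag{32}$$
To see this, let $p^\circ$ maximize (3). Its entries are positive because the square root has infinite slope at zero. The lower bound follows from $\alpha(u)\ge\sum_kp_k^\circ u_k$ and the inequality of arithmetic and geometric means.

For the upper bound, optimality of $p^\circ$ gives $\sum_k\sigma_k^2p_k/\sqrt{p_k^\circ}\le H$ for all $p\in\mathcal P$. Hence $u_k=\sigma_k^2\sqrt{A_2/(A_1p_k^\circ)}$ attains equality in (32).

*Upper bound in (17).* Take $\lambda_k=r_k\sqrt{\mu u_k}$ with $u$ fixed. Then $y_k=\mu u_k(1+o(1))$ and $\eta_k=O(\mu)$. Theorem 2(b) gives, uniformly over $\mathcal W_a$,
$$\frac{\mathrm{MSD}}\mu\le2s\,\omega_a^2\,\alpha(u)+4\chi s\sum_k\sigma_k^2+16\chi^3L\sum_k\frac{\sigma_k^4}{u_k}+o(1).$$
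The bound follows from (32) and $8\sqrt2<12$.

*Size of near-optimal parameters.* Choose $\lambda_k=\lambda_k(\mu)$ with $\sup_{\mathcal W_a}\mathrm{MSD}\le\mathcal R(\mu)+\mu^2=O(\mu)$. We claim that
$$\lambda_k=O(\sqrt\mu)\quad\text{for every }k.\tag{33}$$
Use the system $w^{\mathcal I}$ of Appendix A with $k\in\mathcal I$, and fix $m\in\mathcal S$. By (22), $\|\tilde\psi_\ell\|_*^2=O(\mu)$ for all $\ell$. So $\mathcal E_n$ fails with long-run frequency $O(\mu)$.

Put $\vartheta=\min\{\mu\lambda_k,1\}$. On $\mathcal E_n$, (26) gives $[\gamma_{k,n+1}]_m\ge\vartheta/C$. A negative value of this entry requires $[\psi_{k,n+1}]_m<0$, and then
$$|[\gamma_{k,n+1}]_m|\le\min\{\mu\lambda_k,|[\psi_{k,n+1}]_m|\}\le C\vartheta\,[\tilde\psi_{k,n+1}]_m^2 .$$
Therefore $\liminf_T\mathbb A_T\{[\gamma_k]_m\}\ge\vartheta(1/C-O(\mu))$. By (28), the left side is $O(\mu^{3/2})$. This proves (33). In particular, (27) and (29) apply to these parameters.

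*Lower bound in (17).* Take a sequence $\mu\to0$ that realizes the lower limit. Pass to a subsequence along which $\lambda_k/\sqrt\mu\to l_k$ and, for every system $w^{\mathcal I}$,
$$\mu^{-1}\liminf_TE_{k,T}\to m_k^{\mathcal I}.$$
Then $\liminf\mathcal R(\mu)/\mu\ge\max_{\mathcal I}\sum_km_k^{\mathcal I}$. With $\omega'=\omega(a')$, (29) gives
$$(r_k^+)^2m_k^{\mathcal I}\ge s\,\omega'^2l_k^2\,\mathbf 1\{k\in\mathcal I\}.\tag{34}$$

For any set $J$ of entries, expanding the LMS step gives
$$\mathbb E\{\|[\tilde w_{n+1}+\gamma_{n+1}]_J\|^2\}\ge\mathbb E\{\|[\tilde w_n]_J\|^2\}-2\mu r^+\mathbb E\{\|\tilde w_n\|^2\}+\mu^2\sigma^2r|J|.$$
Averaging over time, with $E=\liminf_TE_{k,T}$, we get
$$\mu^2\sigma^2r|J|\le2\mu r^+E+2\|[\gamma]_J\|_*\sqrt E+O(\mu^3).$$
For $J=\mathcal S$, use (27) and (34). For $J=\{1,\dots,L\}$, use $\|\gamma\|\le\mu\lambda\sqrt L$. In the limit, these choices give respectively
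$$\sigma_k^2r_ks\le4r_k^+m_k^{\mathcal I},\qquad\sigma_k^2r_kL\le2r_k^+m_k^{\mathcal I}+2l_k\sqrt{Lm_k^{\mathcal I}}.\tag{35}$$

Draw a maximal independent set $\mathcal I$ at random so that it contains each $k$ with probability at least $p_k^\circ$. Let $m_k$ be the mean of $m_k^{\mathcal I}$. By concavity, (35) holds for $m_k$, and (34) gives $\omega'l_k\sqrt{sp_k^\circ}\le r_k^+\sqrt{m_k}$.

Multiplying the second inequality of (35) by $\omega'\sqrt{sp_k^\circ/L}\le1$ now yields $\sigma_k^2r_k\omega'\sqrt{sLp_k^\circ}\le4r_k^+m_k$. Together with the first inequality, this gives
$$m_k\ge\frac{\sigma_k^2}{8\chi}\Big(s+\omega'\sqrt{sLp_k^\circ}\Big).$$
Sum over $k$ and let $a'\downarrow a$.

*Part (c).* For $t>0$, the quantity $t^2\Phi(t)$ is the second moment of the density proportional to $e^{-|u|-\theta u^2}$, where $\theta=1/(2t^2)$. Its derivative in $\theta$ is $-\operatorname{Var}(u^2)$. So $t^2\Phi(t)$ increases to $2$ as $t\to\infty$.

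Apply (32) with $u=\nu t^2$, $A_1=s\omega_a^2$ and $A_2=(L-s)/2$. This proves (19) and (20).

As $L\to\infty$, (19) gives $\min\mathcal J=O(\sqrt L)$, which forces every coordinate of a minimizer to tend to infinity. Then $\Phi(t_k)=(2-o(1))/t_k^2$, and (32) gives the matching lower bound.

## Appendix D: Proof of Theorem 3, Part (b)

Let $R_k=r_kI$, let $\mu\to0$, and suppose that $\lambda_k/(r_k\sqrt{\mu\nu_k})\to t_k<\infty$. In Steps 1–5, all constants and error terms are uniform over $\mathcal W_a$. By Appendix A, $\|\tilde w_k\|_*^2$ and $\|\tilde\psi_k\|_*^2$ are $O(\mu)$.

*Step 1: A Gaussian model for one entry.* Fix $m$. Put
$$a_k=|[w_k^\star]_m|,\qquad h_k=\mu\lambda_k\omega(a_k),\qquad h=\mu\max_k\lambda_k=O(\mu^{3/2}).$$
Let $q_k=1-\mu r_k$ and $Q=\operatorname{diag}\{q_k\}$. For $u\in\mathbb R^N$, define
$$\Gamma_k(u)=\begin{cases}\operatorname{sgn}(u_k)\min\{h_k,|u_k|\},&m\notin\mathcal S,\\[2pt]\min\big\{h_k,\ \min_{\ell\in\mathcal N_k^-}(a_k+u_k-a_\ell-u_\ell)_+\big\},&m\in\mathcal S,\end{cases}$$
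and $\mathcal T(u)=u-\Gamma(u)$. An empty minimum is $+\infty$ and an empty maximum is $-\infty$. For $m\notin\mathcal S$, the map $\mathcal T$ is soft-thresholding. For $m\in\mathcal S$,
$$\mathcal T_k(u)=\min\Big\{u_k,\ \max\big\{u_k-h_k,\ \max_{\ell\in\mathcal N_k^-}(u_\ell+a_\ell-a_k)\big\}\Big\}.\tag{36}$$
In both cases $\mathcal T$ is nonexpansive in $\|\cdot\|_\infty$.

Let $G_{k,n}$ be independent centered Gaussian variables with variances $r_k\sigma_k^2$, and consider
$$Y_{n+1}=QU_n+\mu G_n,\qquad U_{n+1}=\mathcal T(Y_{n+1}),\qquad U_0=0.\tag{37}$$
This recursion is a strict contraction. It thus has a unique stationary law, and its second moments converge to the stationary ones.

We can write $U_n=\xi_n-\beta_n$, where $\xi_0=\beta_0=0$ and
$$\xi_{n+1}=Q\xi_n+\mu G_n,\qquad\beta_{n+1}=Q\beta_n+\Gamma(Y_{n+1}).$$
Here $\|\beta_n\|_\infty\le C\sqrt\mu$, and $\lim_n\mathbb E\{\xi_{k,n}^2\}=\mu\nu_k+O(\mu^2)$.

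*Step 2: The model is rarely near a switching point.* Let $\Lambda(u)$ be $u_k$, or $u_k-u_\ell$ with $\ell\neq k$, plus any constant. Let $\mu\le\theta\le1$ and $n\ge j=\lceil\theta/\mu\rceil$. Unrolling (37) for $j$ steps writes $Y_n$ as the sum of three terms:

- the vector $Q^jU_{n-j}$;
- a Gaussian vector, independent of $U_{n-j}$, with independent coordinates of variance at least $\theta\mu/C$;
- a remainder whose entries are at most $jh\le C\theta\sqrt\mu$ in magnitude.

Bounding the Gaussian density gives
$$\Pr\{|\Lambda(Y_n)|\le\theta\sqrt\mu\}\le C\sqrt\theta.\tag{38}$$
The same argument applies to the stationary version of (37).

*Step 3: The model approximates the algorithm.* Let $W_n$, $\Psi_n$ and $\hat\gamma_n$ collect the $m$-th entries of $\tilde w_{k,n}$, $\tilde\psi_{k,n}$ and $\gamma_{k,n}$ over the nodes. When $m\in\mathcal S$, multiply coordinate $k$ by the sign of $[w_k^\star]_m$. We construct a coupling such that
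$$\|W-U\|_*=o(\sqrt\mu).\tag{39}$$

Define $\hat\beta_{n+1}=Q\hat\beta_n+\hat\gamma_{n+1}$ with $\hat\beta_0=0$, and let $X_n=W_n+\hat\beta_n$. Then
$$X_{n+1}=QX_n+\mu\Xi_n+\mu\Xi_n',\qquad\Psi_{n+1}=X_{n+1}-Q\hat\beta_n.$$
Up to the same signs, $\Xi_{k,n}=[x_{k,n}]_mz_{k,n}$ and $\Xi'_{k,n}=[(r_kI-x_{k,n}x_{k,n}^\top)\tilde w_{k,n}]_m$. The $\Xi'_n$ are martingale differences with $\|\Xi'\|_*^2=O(\mu)$. Their contribution to $X$ therefore has squared seminorm $O(\mu^2)$.

Cut time into blocks of length $b=\lceil\mu^{-1/4}\rceil$. The central limit theorem holds in the quadratic Wasserstein distance, because the variances agree. We can thus couple each block of $\Xi_{k,n}$ with a block of $G_{k,n}$ so that the difference of their sums has second moment $o(b)$. Do this independently over blocks and nodes.

Consider the sum $\mu\sum_{i<n}q_k^{n-1-i}(\Xi_{k,i}-G_{k,i})$. Its weights vary by a relative amount $O(\mu b)$ within a block. The $l$-th complete block, counted backward from $l=0$, thus contributes at most $\mu q_k^{lb}(o(\sqrt b)+C\mu b^2)$ in root mean square. The incomplete block contributes at most $C\mu b$. These contributions are independent and centered, so the sum has second moment
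$$o(\mu)+O(\mu^3b^3+\mu^2b^2)=o(\mu).$$
Consequently, $Z=X-\xi$ satisfies $\|Z\|_*=o(\sqrt\mu)$.

Next, let $\mu$ be small and suppose that $\|\tilde\psi_{\ell,n+1}\|<\delta$ for all $\ell$. By (6), $\hat\gamma_{n+1}$ then equals $\Gamma(\Psi_{n+1})$, except that $\omega(|[w_{k,n}]_m|)$ replaces $\omega(a_k)$. This event fails with long-run frequency $O(\mu)$, and $\omega$ is Lipschitz. So $\epsilon_n=\hat\gamma_n-\Gamma(\Psi_n)$ satisfies $\langle\|\epsilon\|_\infty\rangle=o(\mu^{3/2})$.

We now use the two identities
$$\hat\beta_{n+1}=X_{n+1}-\mathcal T(X_{n+1}-Q\hat\beta_n)+\epsilon_{n+1},$$
$$X_{n+1}-\mathcal T(X_{n+1}-Q\beta_n)=Q\beta_n+\Gamma(Y_{n+1}+Z_{n+1}).$$
With the nonexpansiveness of $\mathcal T$, they give
$$\|\hat\beta_{n+1}-\beta_{n+1}\|_\infty\le\big(\max_kq_k\big)\|\hat\beta_n-\beta_n\|_\infty+\|\Gamma(Y_{n+1}+Z_{n+1})-\Gamma(Y_{n+1})\|_\infty+\|\epsilon_{n+1}\|_\infty.$$
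The middle term is at most $2h$. It vanishes unless $|\Lambda(Y_{n+1})|\le h+2\|Z_{n+1}\|_\infty$ for one of the finitely many affine forms $\Lambda$ in the definition of $\Gamma$. By (38) and Markov's inequality, this event has long-run frequency at most $C\sqrt\theta+o(1)$ for every fixed $\theta$. The middle term therefore has long-run average $o(\mu^{3/2})$.

It follows that $\langle\|\hat\beta-\beta\|_\infty\rangle=o(\sqrt\mu)$. Both sequences are bounded by $C\sqrt\mu$, so $\|\hat\beta-\beta\|_*=o(\sqrt\mu)$. Since $W-U=Z-(\hat\beta-\beta)$, this proves (39).

*Step 4: Entries outside the support.* Let $m\notin\mathcal S$, take (37) in stationarity, and put $u=U_{k,n}/\sqrt{\mu\nu_k}$. The decomposition $U=\xi-\beta$ shows that $u$ has bounded fourth moments. Its one-step increment is
$$-\mu r_ku+\sqrt{2\mu r_k}\,G-\Gamma_k(Y_{n+1})/\sqrt{\mu\nu_k},$$
where $G$ is standard Gaussian and independent of $u$.

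The quantity $\Gamma_k(Y_{n+1})/\sqrt{\mu\nu_k}$ is $O(\mu)$. By (38), and because $Y_{k,n+1}-U_{k,n}$ is $O(\mu)$ in root mean square, it equals $\mu r_k(t_k+o(1))\operatorname{sgn}u$ with probability tending to one. For smooth compactly supported $\varphi$, stationarity and Taylor's formula give
$$\mathbb E\{\varphi''(u)-(u+t_k\operatorname{sgn}u)\varphi'(u)\}\to0.$$

Let $\pi$ be a weak limit of the laws of $u$. By (38), it has no atom at zero, so the display passes to the limit. Hence the distribution $\pi'+(u+t_k\operatorname{sgn}u)\pi$ is a constant. Testing against a bump function of growing width shows that the constant is zero, since $\pi$ has a finite first moment.

Thus $\pi'$ is a finite measure, and $\pi$ has a bounded density. The equation then makes this density locally Lipschitz and proportional to $e^{-u^2/2-t_k|u|}$. By uniform integrability,
$$\lim_n\mathbb E\{U_{k,n}^2\}=\mu\nu_k\Phi(t_k)+o(\mu).\tag{40}$$

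*Step 5: Entries in the support, including ties.* Let $m\in\mathcal S$. We claim that
$$\mathbb E\{\xi_{k,n}\beta_{k,n}\}\ge0.\tag{41}$$

By (36), $\mathcal T_k(u)$ always equals one coordinate of $u$ plus a constant from a finite set. Therefore $U_{k,n}$ is a Lipschitz function of the Gaussian variables that everywhere equals one of finitely many affine functions
$$\text{const}+\sum_{i=0}^{n-1}\Big(\prod_{j<i}q_{k_j}\Big)\mu G_{k_i,n-1-i},$$
where $k_0,\dots,k_{n-1}$ is a sequence of nodes. Almost everywhere, its gradient is the gradient of one of them.

If $i$ is the $(l+1)$-th index with $k_i=k$, then $i\ge l$, and the product contains $l$ factors $q_k$. All other factors lie in $(0,1)$. Hence, almost everywhere,
$$\sum_{i<n}q_k^i\,\frac{\partial U_{k,n}}{\partial(\mu G_{k,n-1-i})}=\sum_{i:\,k_i=k}q_k^i\prod_{j<i}q_{k_j}\le\sum_{l<n}q_k^{2l}.$$
Since $\xi_{k,n}=\sum_{i<n}q_k^i\mu G_{k,n-1-i}$, Gaussian integration by parts gives
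$$\mathbb E\{\xi_{k,n}U_{k,n}\}\le\mu^2r_k\sigma_k^2\sum_{l<n}q_k^{2l}=\mathbb E\{\xi_{k,n}^2\}.$$
This is (41). It implies $\mathbb E\{U_{k,n}^2\}\le\mathbb E\{\xi_{k,n}^2\}+\mathbb E\{\beta_{k,n}^2\}$.

Jensen's inequality gives $\mathbb A_T\{\beta_k^2\}\le(\mu r_k)^{-2}\mathbb A_T\{\Gamma_k(Y)^2\}$. At each time, the nodes with $\Gamma_k(Y_n)\neq0$ form an independent set, and $0\le\Gamma_k\le\mu\lambda_k\omega_a$. We conclude that
$$\lim_n\mathbb E\{\|U_n\|^2\}\le\mu\sum_k\nu_k+\mu\,\omega_a^2\,\alpha(\nu t^2)+o(\mu).\tag{42}$$

*Step 6: Conclusion.* Summing (40) and (42) over $m$ and using (39) gives $\sup_{\mathcal W_a}\mathrm{MSD}\le\mu\mathcal J(t)+o(\mu)$.

For the reverse inequality, take a system $w^{\mathcal I}$ of Appendix A and $m\in\mathcal S$. Since $\mathbb E\{\|Y_n\|^2\}=O(\mu)$, we have $\Gamma_k(Y_n)=h_k\mathbf 1\{k\in\mathcal I\}$ with probability $1-O(\mu)$. So $\beta_k$ is within $o(\sqrt\mu)$, in seminorm, of the constant $\mathbf 1\{k\in\mathcal I\}\lambda_k\omega(a')/r_k$. As $\xi$ is centered,
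$$\lim_n\mathbb E\{\|U_n\|^2\}=\mu\sum_k\nu_k+\mu\,\omega(a')^2\sum_{k\in\mathcal I}\nu_kt_k^2+o(\mu).$$
Combine this with (39) and (40), choose the best $\mathcal I$, and let $a'\downarrow a$. We obtain
$$\mu^{-1}\sup_{\mathcal W_a}\mathrm{MSD}\to\mathcal J(t).\tag{43}$$

The function $\mathcal J$ is continuous and coercive, so it has a minimizer. Applying (43) there gives $\limsup\mathcal R(\mu)/\mu\le\min\mathcal J$. By (33), every sequence of near-optimal parameters has a subsequence to which (43) applies. Hence $\liminf\mathcal R(\mu)/\mu\ge\min\mathcal J$, which proves (18).
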